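# Stein's Paradox for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full conformal predictor uses up its error budget, so one expects that changing its score can shrink the regions of some training sets only by enlarging those of others. We prove that this is false in $\mathbb R^d$ for $d\ge3$. Take the distance-to-the-mean score and any sample size $n\ge2$. Another conformal predictor has the same coverage under every exchangeable law, never has larger volume, and has strictly smaller volume for almost every training set, at all nontrivial levels at once. For $d\le2$ no such predictor exists. Inadmissibility for $d\ge3$ extends to Bayesian conformal prediction with a flat prior in smooth location models, and to kernel density conformal prediction. In high dimension, the widest bounded distance-to-the-mean region can be shrunk by a factor exponential in $d$ on typical data, with no loss on any data. The proofs transport volume between training sets and send it to infinity.

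## 1. Introduction

Conformal Prediction (CP) turns any non-conformity measure, or score, into prediction regions with guaranteed coverage under exchangeability [22]. Since all scores give the same guarantee, they are compared by the size of their regions. The most demanding comparison asks one score to do at least as well as another on every training set.

Caprio [5] treats CP as a map from data and scores to regions, and connects it with Bayesian and imprecise prediction. One of his aims is to assess how the score affects predictive uncertainty. His main examples are the distance to an empirical prototype and the Bayesian predictive density. He works on a compact outcome space, a restriction he regards as technical.

We ask whether these scores can be beaten outright. On a space of finite volume, a score without ties cannot be, because total volume is conserved (Section 2.2). On $\mathbb R^d$ the answer depends on the dimension.

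**Contributions.** We prove three results, each for every $n\ge2$.

- *Inadmissibility.* For $d\ge3$, a large class of translation invariant scores can be improved with no change in coverage and no increase in volume on any training set (Theorem 2). The class contains flat-prior Bayesian scores and the kernel score of Lei, Robins and Wasserman [16] with a Gaussian kernel.
- *A sharp threshold.* For the prototype score and $d\ge3$, the improvement can be made strict almost everywhere. For $d\le2$, no valid predictor improves on it, even if one compares only expected volumes in the normal location model (Theorem 7).
- *Exponential savings.* At coverage $n/(n+1)$, the volume of the prototype region can be multiplied by $e^{-cd}$ on typical high-dimensional data, again without growing anywhere (Theorem 9).

The threshold is that of Stein's paradox [19]. The closest earlier results concern confidence sets for a normal mean. The usual set is inadmissible for $d\ge3$ [3, 13] and admissible for $d\le2$ [14], and Shinozaki [18] and Tseng and Brown [21] found smaller sets with the same coverage. Brown [4] tied admissibility to recurrence. The coverage calculations in this literature use a known error law. Here coverage must be preserved under every exchangeable law, and the volume inequality must hold for every shape that $n$ points can form.

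Within CP, Hoff [12] proved optimality on average over a proper prior, and Tibshirani, Barber and Ramdas [20] treat optimality at a fixed distribution. Shrinkage scores appear in [8] and [1]. To our knowledge, neither domination of these predictors on all training sets nor a dimension threshold was known. Our results are existence theorems: the dominating scores are Borel functions obtained by compactness, and we give no algorithm for them.

Section 2 fixes notation. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists open questions.

## 2. Background

### 2.1. Full Conformal Prediction

Fix $n\ge2$, and put $N=n+1$ and $Y=\mathbb R^d$. We write $|A|$ for Lebesgue measure, and "symmetric" for permutation invariant. A *training set* is a tuple $D=(y_1,\dots,y_n)\in Y^n$, with mean $\bar D$. A *bag* is a tuple $x\in Y^N$. Its *faces* are the training sets $x_{-i}$ obtained by deleting one entry. Adding a vector to a tuple translates every entry.

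A *score* is a Borel function $\psi:Y^n\times Y\to\mathbb R$, symmetric in its first argument. In a bag $x$, the point $x_i$ has score $\psi(x_{-i},x_i)$. The *rank* of $y$ in $x=(D,y)$ is
$$\rho_\psi(D,y)=1+\#\{i\le n:\psi(x_{-i},x_i)<\psi(D,y)\}.$$
The conformal transducer is $(N+1-\rho_\psi)/N$. Thus the conformal region at significance $\alpha$, and its volume, are
$$R_k^\psi(D)=\{y:\rho_\psi(D,y)\le k\},\qquad V_k^\psi(D)=|R_k^\psi(D)|,\qquad k=\lceil(1-\alpha)N\rceil .$$
We call $k$ the *level*, and consider the nontrivial levels $1\le k\le n$. A bag is *untied* if its $N$ scores are distinct. For such a bag, $x^{(a)}$ denotes the face obtained by deleting the point of rank $a$.

### 2.2. Comparing Predictors

**Definition 1 (Domination).** We write $\psi'\preceq\psi$ if

- (a) in every bag, the ranks under $\psi'$ are a permutation of the ranks under $\psi$;
- (b) $V_k^{\psi'}(D)\le V_k^\psi(D)$ for every level $k$ and every $D\in Y^n$.

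By (a), the two scores cover the same number of points in each bag. Their coverage probabilities therefore agree at every level and under every exchangeable law.

For negative results we allow more competitors. A *valid predictor at level $k$* is a Borel function $\phi:Y^n\times Y\to[0,1]$ whose expectation is at least $k/N$ under every exchangeable law. Here $\phi(D,y)$ is the probability that the region contains $y$, and the volume is $V^\phi(D)=\int\phi(D,y)\,dy$. A score $\psi$ is *admissible at level $k$* if no such $\phi$ has $V^\phi\le V_k^\psi$ everywhere, with strict inequality on a set of positive measure.

Suppose $\phi$ is symmetric in $D$. Validity under a random ordering of a fixed bag gives $\sum_i\phi(x_{-i},x_i)\ge k$. Moreover, for symmetric $w\ge0$,
$$N\int wV^\phi\,dD=\int\sum_{i=1}^N\phi(x_{-i},x_i)\,w(x_{-i})\,dx.\tag{1}$$
The right side is minimized by covering the $k$ points whose faces have the least weight. When $w$ is a Bayesian marginal density, this is the rule of [12]. If $Y$ is replaced by a set of finite volume, the choice $w=1$ shows that every score whose tied bags form a null set is admissible.

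## 3. Inadmissibility in Dimension at Least Three

### 3.1. Setup

A symmetric function $\Phi:Y^n\to\mathbb R$ is a *potential* for $\psi$ if, in every bag,
$$\psi(x_{-i},x_i)<\psi(x_{-j},x_j)\iff\Phi(x_{-i})>\Phi(x_{-j}).$$
In that case
$$R_n^\psi(D)=\bigcup_{j=1}^n\{y:\Phi(D_{-j},y)\le\Phi(D)\}.\tag{2}$$
Write $\partial_j$ for the gradient in the $j$-th point. We assume the following.

- (i) $\psi$ has a $C^\infty$ potential with $\Phi(D+v)=\Phi(D)$ for all $D$ and $v$.
- (ii) The $d\times d$ matrix $\partial_1\partial_2\Phi(0,\dots,0)$ is negative definite.
- (iii) $V_n^\psi(D)<\infty$ for all $D$.

**Example 1 (Three Standard Scores).**

*Prototype score.* The score $\psi_0(D,y)=\|y-\bar D\|^2$ is that of [5, Example 1] with the identity feature map. It has potential $Q(D)=\sum_i\|y_i-\bar D\|^2$, with $\partial_1\partial_2Q=-\frac2nI$. For $E\in Y^{n-1}$,
$$Q(E,y)=Q(E)+\tfrac{n-1}{n}\|y-\bar E\|^2,\tag{3}$$
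so the sets in (2) are balls.

*Bayesian score.* Let $f$ be a positive smooth density which, with all its derivatives, is bounded and integrable. Normal and Student densities qualify. Put $m(D)=\int\prod_if(y_i-\theta)\,d\theta$, for tuples of any length. The negative predictive density under the flat prior, $-m(D,y)/m(D)$, has potential $-m$. The matrix in (ii) is $-\int f^{n-2}\nabla f\,\nabla f^{\top}$. It is negative definite because $f$ is not constant in any direction.

*Kernel score.* Let $K$ be even, positive, smooth and integrable, with $\nabla^2K(0)$ negative definite. The score $-\sum_iK(y-y_i)$ has potential $-\sum_{i<j}K(y_i-y_j)$, and the matrix in (ii) is $\nabla^2K(0)$.

In the last two cases, (iii) follows from (2) and Markov's inequality. $\diamond$

We will improve a score by swapping ranks. A *transfer* is a family $q=(q_{ab})_{1\le a<b\le N}$ of bounded, nonnegative, symmetric Borel functions on $Y^N$ that vanish on tied bags. Put $\|q\|=\sup_x\sum_{a<b}q_{ab}(x)$. If $\|q\|\le1$, we may swap ranks $a$ and $b$ in the bag $x$ with probability $q_{ab}(x)$. This lowers $V_k^\psi(D)$ by the *saving*
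$$\Lambda_kq(D)=\sum_{a\le k<b}\int q_{ab}(D,y)\big(\mathbf 1[\rho_\psi(D,y)=a]-\mathbf 1[\rho_\psi(D,y)=b]\big)\,dy.$$
We use this formula for transfers of any norm, and call its positive and negative terms the *outflow* and the *inflow*. The outflow is finite by (iii). Hence $\Lambda_k$ is additive over countable families of transfers with bounded sum.

If $q$ is supported on bags of bounded diameter and $w$ is symmetric and integrable, then
$$N\int w\,\Lambda_kq\,dD=\sum_{a\le k<b}\int q_{ab}(x)\big(w(x^{(a)})-w(x^{(b)})\big)\,dx.\tag{4}$$
So a transfer is a flow from $x^{(a)}$ to $x^{(b)}$ on a network of training sets, similar to a one-inclusion graph [11]. The flow always runs towards lower potential.

### 3.2. Main Result

**Theorem 2 (Stein's Paradox for CP).** *Let $d\ge3$ and let $\psi$ satisfy (i)–(iii). There are a score $\psi'\preceq\psi$ and a nonempty open set $M\subseteq Y^n$ such that, for every level $k$,*
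$$V_k^{\psi'}<V_k^\psi\quad\text{almost everywhere on }M.$$
*In particular, $\psi$ is inadmissible at every level. The set $M$ has positive probability under i.i.d. sampling from any density.*

The proof uses three lemmas. The first removes randomization by an extreme point argument familiar from marginal problems [10, 15].

**Lemma 3 (Derandomization).** *Suppose $\|q\|\le1$ and $\Lambda_kq\ge0$ a.e. for all $k$. Then some score $\psi'\preceq\psi$ satisfies $V_k^{\psi'}=V_k^\psi-\Lambda_kq$ a.e. for all $k$.*

*Proof.* The bags whose $i$-th entry has rank $i$ for all $i$ form an open set. Partition it into countably many cubes. On each cube, $q$ defines a probability vector $p(x)$, indexed by the transpositions and the identity.

Consider the measurable probability vectors $p'$ on the cube with $\int p'\,dx_i=\int p\,dx_i$ a.e. for every $i$. They form a nonempty convex weak$^\star$-compact set, which has an extreme point $p'$. We claim that $p'$ is $\{0,1\}$-valued a.e.

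Otherwise two of its components are at least some $\varepsilon>0$ on a set $A$ of positive measure. Take small nonzero vectors $v_1,\dots,v_N$, where $v_i$ moves only $x_i$. Translation is continuous in $L^1$, so there is a small set $A_0$ of positive measure whose $2^N$ translates $A_I=A_0+\sum_{i\in I}v_i$ are disjoint subsets of $A$. The function $u=\sum_I(-1)^{\#I}\mathbf 1_{A_I}$ integrates to zero in each $x_i$. Moving $\pm\varepsilon u$ from one component to the other contradicts extremality.

Take a Borel version of $p'$ on every cube and extend it symmetrically. This assigns one permutation of the ranks to each untied bag. Tied bags keep their ranks. Over untied bags, volumes are sums of the one-variable integrals that we preserved, so the stated identities hold a.e.

It remains to obtain Definition 1(b) for every $D$. Let $Z_0$ be a symmetric Borel null set off which the identities hold and the savings are nonnegative. Let $Z_{m+1}$ consist of those $D$ such that $(D,y)$ has a face in $Z_m$ for a set of $y$ of positive measure. By Fubini's theorem, $Z=\bigcup_mZ_m$ is null.

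Restore the original ranks in every bag with a face in $Z$. For $D\in Z$ this restores the original regions. For $D\notin Z$ it changes the regions by null sets. Define $\psi'(D,y)$ to be the resulting rank of $y$. $\square$

The next definition describes training sets in which every point can be exchanged for another without changing the potential.

**Definition 4 (Mobility).** A training set $D$ is *$k$-mobile* if $\partial_1\partial_l\Phi(D)$ is invertible for all $l\ge2$, and each $j$ has a *witness* $z_j\in Y$ such that

- (a) in the bag $(D,z_j)$ the only tie is between $y_j$ and $z_j$, and exactly $k-1$ points have a lower score than these two;
- (b) the gradient of $y\mapsto\Phi(D_{-j},y)$ is nonzero at $y_j$ and at $z_j$.

**Lemma 5 (Mobile Training Sets Exist).** *Let $d\ge3$. There are $\varepsilon_0>0$ and a nonempty bounded open set $\Xi\subset Y^n$ such that every element of*
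$$M=\{\varepsilon\xi+v:\ \xi\in\Xi,\ 0<\varepsilon<\varepsilon_0,\ v\in Y\}$$
*is $k$-mobile for all $k$.*

*Proof.* First let $\Phi=Q$, and let $D$ be a regular $n$-gon of radius $1$ centered at $0$. By (3), the points that tie with $y_j$ form the sphere with center $-y_j/(n-1)$ and radius $n/(n-1)$. This sphere encloses $0$.

In a plane containing the polygon, take the ray from $0$ at angle $(k-\frac12)\pi/n$ from $y_j$. Let $z_j$ be its intersection with the sphere. The mean of $(D,z_j)$ is $z_j/N$, so the vertices are ordered by their angles to the ray. These angles are distinct, and exactly $k-1$ of them are smaller than that of $y_j$. Hence $D$ is $k$-mobile.

By the implicit function theorem, mobility survives small changes of $D$ and small $C^2$ changes of the potential on a large ball.

For general $\Phi$, symmetry and translation invariance force $\nabla\Phi(0)=0$. They also force the quadratic Taylor term to be
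$$-\tfrac n2\sum_i(\xi_i-\bar\xi)^{\top}\,\partial_1\partial_2\Phi(0)\,(\xi_i-\bar\xi).$$
By (ii), a linear change of coordinates in $Y$ turns this into $Q(\xi)$. Such a change preserves mobility. Then $\varepsilon^{-2}(\Phi(\varepsilon\xi)-\Phi(0))\to Q(\xi)$ in $C^2$ on compact sets, and we may take for $\Xi$ a small neighborhood of the polygon. $\square$

The last lemma is the heart of the paper.

**Lemma 6 (Draining Volume to Infinity).** *Let $d\ge3$, and let $D_0$ be $k$-mobile with witnesses $z_j$. There is a transfer $q$, whose only nonzero component is $q_{k,k+1}$, such that*
$$\Lambda_kq\ge0\ \text{ a.e.},\qquad\Lambda_kq\ge1\ \text{ a.e. in a neighborhood of }D_0.$$
*Given linearly independent $e_1,e_2,e_3\in Y$ and $\delta>0$, it can be supported, up to order, on bags $x+v$ with $x$ within $\delta$ of some $(D_0,z_j)$ and $v$ a nonnegative combination of the $e_i$.*

*Proof.* We prove an isoperimetric inequality for the network and then dualize it.

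Fix $j$, and let $E$ range over a small ball around $(D_0)_{-j}$. By Definition 4(b), we can parametrize the points near $y_j$ as $y(r,\omega)$ and those near $z_j$ as $y'(r',\omega')$, smoothly in $E$, so that
$$r=\Phi(E,y),\qquad r'=\Phi(E,y').$$
Here $r,r'$ range over one small open interval around $\Phi(D_0)$, and $\omega,\omega'$ range over a small ball in $\mathbb R^{d-1}$. The Jacobians are bounded above and below.

If these ranges are small and $r\ne r'$, the bag $(E,y,y')$ is untied and, up to order, within $\delta$ of $(D_0,z_j)$. The points $y$ and $y'$ occupy ranks $k$ and $k+1$, and rank $k$ goes to the one with the smaller of $r,r'$. Let $\mathcal E_0$ be the open set of all these bags, for all $j$ and in all orders. Let $U_0$ be a neighborhood of $D_0$ covered by the coordinates $(E,r,\omega)$ for every $j$.

Let $S\subset Y^n$ be symmetric with finite measure. For a set $\mathcal A$ of untied bags, put
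$$\operatorname{cut}(S;\mathcal A)=\big|\{x\in\mathcal A:x^{(k)}\in S,\ x^{(k+1)}\notin S\}\big|,$$
and let $\kappa=\operatorname{cut}(S;\mathcal E_0)$. Constants and neighborhoods below do not depend on $S$.

*Step 1 (Moving One Point).* Fix $j,E,\omega,\omega'$, and let
$$A=\{r:(E,y(r,\omega))\in S\},\qquad A'=\{r:(E,y'(r,\omega'))\in S\}.$$
Every pair $r>r'$ in $A\setminus A'$ gives a bag counted by $\kappa$. So does every pair $r<r'$ in $A'\setminus A$. Hence
$$\int\big(|A\setminus A'|^2+|A'\setminus A|^2\big)\,dE\,d\omega\,d\omega'\le C\kappa .$$
By Cauchy–Schwarz, $\int|A\triangle A'|\,dE\,d\omega\,d\omega'\le C\sqrt\kappa$. Averaging over $\omega'$ gives a function $u_j$ of $(E,r)$ alone with
$$\|\mathbf 1_S-u_j\|_{L^1(U_0)}\le C\sqrt\kappa .$$

Call a smooth vector field *$j$-horizontal* if it moves only the $j$-th point and preserves $\Phi$. Its flow $T$ preserves $u_j$. So for small times, and on sets whose trajectories stay in $U_0$,
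$$\int|\mathbf 1_S\circ T-\mathbf 1_S|\le C\sqrt\kappa.\tag{5}$$

*Step 2 (Moving Within a Level Set).* We use Lie brackets, as in Chow's theorem [7]. Choose $n(d-1)$ horizontal fields whose values at $D_0$ span $\{v:\langle\partial_j\Phi,v_j\rangle=0\text{ for all }j\}$.

A bilinear form that vanishes on a product of two hyperplanes has rank at most $2$, whereas $\partial_1\partial_l\Phi(D_0)$ has rank $d\ge3$. So for each $l\ge2$ there are a $1$-horizontal field $X$ and an $l$-horizontal field $X'$ with $X_1^{\top}(\partial_1\partial_l\Phi)X'_l\ne0$ at $D_0$. Differentiating $\langle\partial_l\Phi,X_l'\rangle=0$ along $X$ gives
$$\langle\partial_l\Phi,[X,X']_l\rangle=-X_1^{\top}(\partial_1\partial_l\Phi)X'_l\neq0 .$$
This bracket preserves $\Phi$ and moves only the points $1$ and $l$. The horizontal fields and these $n-1$ brackets therefore form a basis of the $(nd-1)$-dimensional tangent space to the level set of $\Phi$ at $D_0$.

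Replace each bracket by the push-forward of $X'$ under the time-$s$ flow of $X$. This field equals $X'-s[X,X']+O(s^2)$, so for a fixed small $s\ne0$ we still have a basis. Its flow is a composition of three horizontal flows.

For $t\in\mathbb R^{nd-1}$, let $W_t$ be the composition of the flows of the basis fields for times $t_1,\dots,t_{nd-1}$. By the triangle inequality and a change of variables, (5) holds for $W_t$ on a neighborhood of $D_0$, uniformly in small $t$.

The map $(D,t)\mapsto(D,W_tD)$ is a local diffeomorphism at $(D_0,0)$ into the manifold $\{(D,D'):\Phi(D)=\Phi(D')\}$. Take coordinates $(r,\zeta)$ near $D_0$ with $r=\Phi$. Integrating the bound for $W_t$ over $t$ gives, on a small coordinate box $U_1\ni D_0$,
$$\int|\mathbf 1_S(r,\zeta)-\mathbf 1_S(r,\zeta')|\,dr\,d\zeta\,d\zeta'\le C\sqrt\kappa .$$
Averaging over $\zeta'$ gives a function $u$ of one variable with
$$\|\mathbf 1_S-u\circ\Phi\|_{L^1(U_1)}\le C\sqrt\kappa.\tag{6}$$

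*Step 3 (Transience).* Choose a ball $U_2\ni D_0$ and $\eta>0$ such that $U_2$ and the three sets $U_2+\eta e_i$ lie in $U_1$. For $m\in\mathbb N_0^3$, put
$$v_m=\eta\sum_im_ie_i,\qquad F(m)=|S\cap(U_2+v_m)|,\qquad\mathcal E=\bigcup_m(\mathcal E_0+v_m).$$
Let $\nabla F(m)$ be the largest absolute change of $F$ when one coordinate of $m$ increases by $1$.

Translations preserve $\Phi$ and Lebesgue measure. So (6), applied to $S-v_m$, gives $\nabla F(m)^2\le C\operatorname{cut}(S;\mathcal E_0+v_m)$. The sets $\mathcal E_0+v_m$ have bounded overlap, and hence
$$\sum_m\nabla F(m)^2\le C\operatorname{cut}(S;\mathcal E).$$

Following [17], let $P_t\in\mathbb N_0^3$ count the colors in the first $t$ draws from a Pólya urn that starts with one ball of each of three colors. It is uniform on the $b_t=\binom{t+2}2$ points with coordinate sum $t$. Also $F$ tends to $0$ at infinity, since $|S|<\infty$. Therefore
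$$F(0)=\sum_{t\ge0}\mathbb E\,[F(P_t)-F(P_{t+1})]\le\sum_m\frac{\nabla F(m)}{b_{m_1+m_2+m_3}}\le\Big(\sum_{t\ge0}\frac1{b_t}\Big)^{1/2}\Big(\sum_m\nabla F(m)^2\Big)^{1/2}.$$
Since $\sum_t1/b_t=2$, we obtain
$$|S\cap U_2|^2\le C\operatorname{cut}(S;\mathcal E).\tag{7}$$

*Step 4 (Removing the Square).* Start from $D_0$ and fix a small $s>0$. For $j=1,\dots,n$ in turn, replace the $j$-th point $y(r,\omega)$ first by a point $y'(r-s,\omega')$ and then by $y(r-2s,\omega)$. Each of these $2n$ replacements passes from $x^{(k)}$ to $x^{(k+1)}$ for some $x\in\mathcal E_0$. The path ends in $U_2$.

Since $\mathcal E_0$ is open, this remains true when the start, the $n$ intermediate points and the end vary independently over small balls $U,B_1,\dots,B_n$ and $U^*\subset U_2$. Each of the $2n$ bags consists of $N$ of these $3n$ points. If the start is in $S$ and the end is not, one of the bags is counted by $\kappa$. By Fubini's theorem,
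$$|S\cap U|\,|U^*\setminus S|\le C\kappa .$$
If $|U^*\setminus S|\ge|U^*|/2$, this gives $|S\cap U|\le C\kappa$. Otherwise (7) bounds $\operatorname{cut}(S;\mathcal E)$ below by a positive constant. Let $\tilde U$ be the union of the reorderings of $U$. Combining the two cases, there is $c>0$ such that, for all $S$,
$$cN\,|S\cap\tilde U|\le\operatorname{cut}(S;\mathcal E).\tag{8}$$

*Step 5 (Duality).* We conclude with a continuous form of Gale's feasibility theorem [9]. The transfers with sole component $0\le q_{k,k+1}\le\mathbf 1_{\mathcal E}$ form a convex weak$^\star$-compact set. Bags in $\mathcal E$ have bounded diameter, so by (4) $\Lambda_k$ maps this set weak$^\star$-continuously into $L^\infty$.

Suppose that none of them has $\Lambda_kq\ge c\mathbf 1_{\tilde U}$ a.e. The Hahn–Banach theorem then gives an integrable $w\ge0$, which we may take symmetric, with $\sup_q\int w\Lambda_kq<c\int_{\tilde U}w$. But by (4) and (8),
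$$\sup_q\int w\Lambda_kq=\frac1N\int_{\mathcal E}\big(w(x^{(k)})-w(x^{(k+1)})\big)_+dx=\frac1N\int_0^\infty\operatorname{cut}(\{w>t\};\mathcal E)\,dt\ge c\int_{\tilde U}w.$$
This is a contradiction. So such a $q$ exists, and $q/c$ is the required transfer. $\square$

*Proof of Theorem 2.* Take $M$ from Lemma 5. For each $k$, cover $M$ by countably many of the neighborhoods in Lemma 6. A transfer from that lemma has zero saving at the other levels. Add all these transfers, with positive coefficients so small that the sum $q$ has $\|q\|\le1$. Every $\Lambda_kq$ is then nonnegative a.e. and positive a.e. on $M$. Lemma 3 gives $\psi'$.

Finally, let $A$ be the set where a given density is positive, and let $v$ be a Lebesgue density point of $A$. For small $\varepsilon$, the set $A^n$ meets $\varepsilon\Xi+v\subset M$ in positive measure. $\square$

### 3.3. Implications

Under i.i.d. sampling from any density, $\psi'$ has strictly smaller expected volume than $\psi$, provided the latter expectation is finite. It achieves this without knowing the density. The theorem also covers multi-output regression with a fixed predictor, since one can apply it to the residual vectors.

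For Bayesian CP, it separates proper from improper priors. A proper prior with a positive marginal density and finite expected volume gives, by (1), an admissible predictor whenever tied bags form a null set. For $d\ge3$, the flat prior gives an inadmissible one in every location model of Example 1.

## 4. A Sharp Threshold for the Prototype Score

### 4.1. Main Result

From now on $\psi=\psi_0$, and we drop the superscript from $R_k$ and $V_k$. Points are ranked by their distance to the mean of the bag, and tied bags form a null set.

**Theorem 7 (The Prototype Score Is Admissible If and Only If $d\le2$).**

- (a) *If $d\ge3$, some score $\psi'\preceq\psi_0$ satisfies $V_k^{\psi'}(D)<V_k(D)$ for every level $k$ and almost every $D$.*
- (b) *Let $d\le2$, and let $\phi$ be valid at level $k$. Suppose $\mathbb E_\theta V^\phi\le\mathbb E_\theta V_k$ under i.i.d. sampling from $\mathcal N(\theta,I)$, for every $\theta$. Then $\phi(D,y)=\mathbf 1[y\in R_k(D)]$ almost everywhere.*

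For part (a) we route volume into the set $M$ of Lemma 5. A *move* adds a point to a training set and deletes another. In the intermediate bag, the added point must have strictly the lowest score, and the deleted point strictly the highest.

**Lemma 8 (Reaching the Mobile Set).** *Let $d\ge3$. From almost every $D$, finitely many moves lead, up to order, into $M$.*

*Proof.* Call the entries of $D$ *sites*, and consider the finitely many multisets of $N$ sites. Outside the zero sets of finitely many nonzero polynomials, $D$ has three properties.

- The sites are distinct.
- No nonconstant multiset has its mean at a site.
- In a multiset containing at least three sites, distinct sites have distinct distances to its mean.

We first allow repeated points. Start with $D_0=D$. If $D_t$ is nonconstant, let $u_t$ be a point of $D_t$ nearest to $\bar D_t$, and let $m_t$ be the mean of $(D_t,u_t)$. Since $m_t$ is obtained by moving $\bar D_t$ towards $u_t$, no other site of $D_t$ is as near to $m_t$ as $u_t$ is. The farthest site $v_t$ is also unique.

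Delete one copy of $v_t$ from $(D_t,u_t)$ to obtain $D_{t+1}$. Then $Q(D_{t+1})<Q(D_t)$. There are finitely many multisets, so some $D_T$ has all its points at one site.

We now separate the copies. A copy of the site $p$ will be placed at $p+\varepsilon\xi$, with an offset $\xi$ that is fixed during its lifetime. In the $t$-th bag, its squared distance to the mean is
$$\|p-m_t\|^2+2\varepsilon\langle p-m_t,\xi-\bar\xi\rangle+O(\varepsilon^2),$$
where $\bar\xi$ is the mean offset in that bag. For small $\varepsilon$, the copies of $p$ are thus ordered by $\langle p-m_t,\xi\rangle$ when these numbers are distinct. They are distinct for generic offsets, because $p\ne m_t$.

Choose generic offsets backwards in time. Give $D_T$ a tuple of offsets in $\Xi$. Given the offsets for $D_{t+1}$, insert a copy of $v_t$ for which $\langle v_t-m_t,\xi\rangle$ is larger than for all other copies of $v_t$. Then remove the copy of $u_t$ with the least $\langle u_t-m_t,\xi\rangle$. This gives the offsets for $D_t$.

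At time $0$ each site has one copy. Subtract its offset from the offsets of all copies of that site, which does not change their order. For small $\varepsilon$, we obtain a sequence of moves that starts exactly at $D$ and ends in $M$. $\square$

*Proof of Theorem 7.* (a) Take a path from Lemma 8. For each level, take a transfer from Lemma 6 at its endpoint. Let the start and the $T$ added points vary over a product $W=U\times B_1\times\dots\times B_T$ of small balls. All steps remain moves. The endpoint remains in a set where, at each level, the corresponding transfer saves at least $1$ a.e.

Each bag on the path is a coordinate projection of $W$. So the image of Lebesgue measure on $W$ under this projection has a bounded, compactly supported density. Let $q_{1N}$ be $N$ times the sum of these $T$ densities, symmetrized. Formula (4) telescopes to
$$\int w\,\Lambda_kq=\int_W\big(w(\text{start})-w(\text{end})\big)\qquad\text{for every }k.$$
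Thus $\Lambda_kq$ is the symmetrized density of the start minus that of the end. The first is positive on $U$, and the second is bounded. Adding large multiples of the transfers at the endpoint makes every saving nonnegative a.e. and positive a.e. on $U$.

Countably many such sets $U$ cover almost all of $Y^n$. Sum the corresponding transfers with small positive coefficients, and apply Lemma 3.

(b) We use Blyth's method [2]. We may average $\phi$ over the orderings of $D$, since if the average is an indicator a.e., then $\phi$ equals it a.e. For $\varepsilon,\eta\in(0,\frac12)$, put
$$\langle\theta\rangle=(1+\|\theta\|^2)^{1/2},\qquad g(\theta)=\langle\theta\rangle^{-\varepsilon}e^{-\eta\langle\theta\rangle},\qquad L(\theta)=\frac{\varepsilon}{\langle\theta\rangle}+\eta .$$
Under the prior $g$, the marginal density of $D$ is proportional to $w(D)=e^{-Q(D)/2}\bar g(\bar D)$, where $\bar g$ is the convolution of $g$ with $\mathcal N(0,I/n)$.

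We have $\|\nabla\log g\|\le L\le1$ and $L(\theta+v)\le(1+\|v\|)L(\theta)$. Hence, with constants independent of $\varepsilon$ and $\eta$,
$$C^{-1}g\le\bar g\le Cg,\qquad\|\nabla\log\bar g\|\le CL.$$

The hypothesis gives $\int wV^\phi\le\int wV_k$, which is finite because $V_k\le CQ^{d/2}$. Let $\mu(x)$ be the sum of the $k$ smallest numbers $w(x_{-i})$. Validity gives $\sum_i\phi(x_{-i},x_i)w(x_{-i})\ge\mu(x)$ for every bag. By (1),
$$\int\Big(\sum_i\phi(x_{-i},x_i)w(x_{-i})-\mu(x)\Big)dx\le\int\Big(\sum_{a\le k}w(x^{(a)})-\mu(x)\Big)dx\le\Gamma,\tag{9}$$
where $\Gamma=\sum_{a<b}\int\big(w(x^{(a)})-w(x^{(b)})\big)_+dx$.

By (3), $\Gamma$ is a constant times the integral of $(w(E,z)-w(E,y))_+$ over the triples with $r'=\|y-\bar E\|<r=\|z-\bar E\|$. Put $\beta=(n-1)/(2n)$. For such a triple,
$$\log w(E,z)-\log w(E,y)\le-\beta(r^2-r'^2)+CL(\bar E)\,r(1+r).$$
So the integrand vanishes unless $r-r'\le CL(\bar E)(1+r)$. Where it does not vanish, it is at most
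$$CL(\bar E)\,r(1+r)\,g(\bar E)\,e^{-Q(E)/2-\beta r^2+r}.$$
Integrating over $y$, $z$ and the centered part of $E$ gives $\Gamma\le C\int gL^2$. For $d\le2$,
$$\int gL^2\le2\varepsilon^2\int\langle\theta\rangle^{-2-\varepsilon}d\theta+2\eta^2\int\|\theta\|^{-\varepsilon}e^{-\eta\|\theta\|}d\theta\le C\big(\varepsilon+\eta^{2-d+\varepsilon}\big).$$

Let $\varepsilon\to0$ with $\eta=\varepsilon^{1/\varepsilon}$. Then $\Gamma\to0$ and $w\to e^{-Q/2}$ pointwise. By Fatou's lemma, the left integrand in (9) vanishes a.e. for the weight $e^{-Q/2}$. On an untied bag these weights are positive and strictly increasing in the rank of the deleted point. So $\phi$ covers exactly the points of rank at most $k$. $\square$

### 4.2. Implications

A strict improvement of $\psi_0$ must break translation symmetry. Indeed, for a translation invariant $\phi$, identity (1) also holds with both integrals taken modulo translations. With $w=e^{-Q/2}$, it shows that $V^\phi\le V_k$ forces $\phi$ to agree a.e. with the prototype predictor.

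The improvement stays within the credal framework of [5, 6]. In part (a), take $\|q\|\le\frac12$, and include in the null set $Z_0$ of Lemma 3 all training sets that contain their own mean. Then $V_1^{\psi'}\ge V_1/2>0$ off $Z$, and $\bar D\in R_1^{\psi'}(D)$ on $Z$. So the new transducer always attains the value $1$, which is the consonance condition used there to define the credal set.

Inclusion of regions, the order used in [5, Section 5], cannot detect the improvement. If two scores satisfy Definition 1(a) and the regions of one are always contained in those of the other, then their regions are equal.

## 5. Exponential Savings in High Dimension

### 5.1. Main Result

Let $G(D)=(\langle y_i,y_j\rangle)_{i,j}$ be the Gram matrix, and let $J$ be the matrix of ones. We work at level $n$, which gives the widest bounded region and has coverage $n/(n+1)$.

**Theorem 9 (Exponential Domination).** *Fix $n\ge2$ and $\tau_{\max}\ge0$. There are $c,\delta>0$ with the following property. For all large $d$, some score $\psi'\preceq\psi_0$ satisfies*
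$$V_n^{\psi'}(D)\le e^{-cd}\,V_n(D)$$
*for almost every $D$ such that $\|\sigma^{-2}G(D)-I-\tau J\|\le\delta$ for some $\sigma>0$ and $\tau\in[0,\tau_{\max}]$.*

*Proof.* We build a transfer in dimension $N$ and lift it to dimension $d$, where it can carry far more volume. All transfers swap only ranks $n$ and $N$.

Write $\Delta=\sqrt{\det G}$, so that the distance from $y$ to the linear span of $D$ is $h(y)=\Delta(D,y)/\Delta(D)$. Put $h_0=\sqrt{n/(n-1)}$. In Steps 1–3, $\tau$ is fixed and $\sigma=1$. Constants do not depend on $d$.

*Step 1 (A Transfer in Dimension $N$).* Let $D$ consist of $n$ linearly independent points of $\mathbb R^N$ at mutual distance $\sqrt2$. Let $u$ be a unit normal to their span, and let $z_j(D)$ be the mean of $D_{-j}$ plus $h_0u$.

The point $z_j(D)$ is at distance $\sqrt2$ from each point of $D_{-j}$, and at distance $\sqrt2h_0$ from $y_j$. Scores in a bag are ordered like the sums of squared distances to the other points. So $y_j$ and $z_j(D)$ tie for the highest score, strictly above the rest. A small generic displacement of $z_j(D)$ along its tie sphere breaks the other ties. Hence $D$ is $n$-mobile, with witnesses arbitrarily close to the $z_j(D)$.

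Let $D_\tau$ have Gram matrix $I+\tau J$. Let $E$ be its first $n-1$ points, and put $D'=(E,z_n(D_\tau))$. The previous paragraph applies to both $D_\tau$ and $D'$. Moreover,
$$\frac{\Delta(D_\tau)^2}{\Delta(E)^2}=\frac{1+n\tau}{1+(n-1)\tau}<h_0^2=\frac{\Delta(D')^2}{\Delta(E)^2}.$$
We can therefore choose numbers
$$\Delta(D_\tau)h_0<\lambda_0<\lambda<\lambda_1<\Delta(D')h_0 .$$

The bags $(D',z_j(D'))$ have $\Delta=\Delta(D')h_0$, and they all lie in one affine hyperplane $\{a=1\}$, with $a$ linear. Choose independent $e_1,e_2,e_3$ with $a(e_i)>0$. For $x$ near one of these bags, let $a_x$ be the linear functional equal to $1$ on $x$. Then
$$\Delta(x+v)=\Delta(x)\,|1+a_x(v)|\ge\Delta(x)$$
for every nonnegative combination $v$ of the $e_i$.

So Lemma 6 at $D'$ gives a transfer supported on bags with $\Delta\ge\lambda_1$ and diameter in $[1,3]$. Average it over the orthogonal group and multiply it by a constant. The resulting transfer $q$ depends only on the Gram matrix. Its saving is nonnegative a.e., and is at least $1$ for a.e. Gram matrix in a small neighborhood $\mathcal U$ of $G(D')$ and its reorderings.

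*Step 2 (Lifting).* For bags in $\mathbb R^d$, $d>N$, define
$$q_d(x)=q(G(x))\,\big(\lambda/\Delta(x)\big)^{d-N}.$$
Then $\|q_d\|\le\|q\|(\lambda/\lambda_1)^{d-N}$, which is exponentially small.

Let $p$ be the projection of $y$ onto the span of $D$, and let $s_d$ be the area of the unit sphere in $\mathbb R^{d-n}$. For functions of the Gram matrix, $dy=s_dh^{d-N}\,dh\,dp$, and $s_N=2$. Therefore
$$\Lambda_nq_d(D)=\frac{s_d}2\Big(\frac\lambda{\Delta(D)}\Big)^{d-N}\Lambda_nq(G(D)).\tag{10}$$
The null sets of Gram matrices are the same in the two dimensions, so the a.e. bounds carry over.

*Step 3 (Removing Most of the Region).* Take $\gamma>0$ and a permutation invariant neighborhood $\mathcal V$ of $I+\tau J$. Let $\mathcal A$ consist of the untied bags $(D,y)$, in any order, with
$$G(D)\in\mathcal V,\qquad y\in R_n(D),\qquad h(y)>h_0-\gamma .$$
By (2) and (3), $R_n(D)$ is a union of $n$ balls, centered at the means of the $D_{-j}$, with radii close to $h_0$. If $\gamma$ and $\mathcal V$ are small, the Gram matrix of a bag in $\mathcal A$ is therefore close, up to order, to that of some $(D_\tau,z_j(D_\tau))$. This holds uniformly in $d$.

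We may thus assume that in every $x\in\mathcal A$ the point $y$ has rank $n$, that $\Delta(x)\le\lambda_0$, and that $G(x^{(N)})\in\mathcal U$.

Consider the transfer $\mathbf 1_{\mathcal A}$. It has inflow only at training sets $D$ with $G(D)\in\mathcal U$. The points that contribute to this inflow have bounded $p$ and $h\le\lambda_0/\Delta(D)$. So the inflow is at most
$$Cs_d\big(\lambda_0/\Delta(D)\big)^{d-n}.$$
Since $\lambda_0<\lambda$, for large $d$ it is a.e. at most the saving (10).

Now shrink $\mathcal V$ so that all the radii exceed $h_0-\gamma/2$, and let $G(D)\in\mathcal V$. The part of $R_n(D)$ with $h\le h_0-\gamma$ has volume at most $Cs_d(h_0-\gamma)^{d-n}$. On the other hand, $R_n(D)$ contains the product of an $n$-dimensional ball of fixed radius and a $(d-n)$-dimensional ball of radius $h_0-2\gamma/3$. Hence
$$V_n(D)\ge\frac{s_d}{Cd}\,(h_0-2\gamma/3)^{d-n}.$$
For a.e. such $D$, the outflow of $\mathbf 1_{\mathcal A}$ is therefore all but an exponentially small fraction of $V_n(D)$.

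*Step 4 (All Scales and All $\tau$).* The construction commutes with dilations of $Y$. Finitely many sets $\sigma^2\mathcal V$ cover a neighborhood of the compact set
$$\{\sigma^2(I+\tau J):1\le\sigma\le2,\ 0\le\tau\le\tau_{\max}\}.$$
Together with their dilates by integer powers of $4$, they cover the Gram matrices in the statement, for some $\delta>0$.

Let $f$ be the indicator of the union of the corresponding sets $\mathcal A$, and let $q^*$ be the sum of the corresponding transfers $q_d$. A transfer at scale $\sigma$ lives on bags with diameter in $[\sigma,3\sigma]$, so the supports have bounded overlap. Hence $\varepsilon_d=\|q^*\|$ is exponentially small.

The inflow of $f$ is at most the sum of the inflows in Step 3, and so is at most $\Lambda_nq^*$ a.e. The transfer $(1-\varepsilon_d)f+q^*$ therefore has norm at most $1$, and its saving is a.e. at least $1-\varepsilon_d$ times the outflow of $f$. Lemma 3 completes the proof. $\square$

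### 5.2. Implications

The Gram condition is typical for a small sample in high dimension. Let the data be i.i.d. from a density with mean $\mu$ and covariance $\Sigma$, and put $\sigma^2=\operatorname{tr}\Sigma$. Suppose that, as $d\to\infty$,
$$\|\mu\|^2\le\tau_{\max}\sigma^2,\qquad\|\Sigma\|_{\mathrm{op}}/\sigma^2\to0,\qquad\|y_1-\mu\|^2/\sigma^2\to1\text{ in probability}.$$
By Chebyshev's inequality, the condition holds with probability tending to one, with $\tau=\|\mu\|^2/\sigma^2$. The score $\psi'$ depends only on $n$, $d$ and $\tau_{\max}$. For $n=9$, for instance, the $90\%$ prototype region is exponentially larger than necessary on such data.

The exponential order cannot be improved. Under $\mathcal N(0,I)$, a valid region at level $n$ has mass at least $1/3$ with probability at least $1/2$. In that event its volume is at least that of a ball of radius $(1-o(1))\sqrt d$. With probability tending to one, $R_n(D)$ is a union of $n$ balls of radius $(h_0+o(1))\sqrt d$. So the ratio of volumes is at least $(1-1/n)^{d/2}e^{-o(d)}$ with probability at least $\frac12-o(1)$.

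## 6. Conclusion

Stein's paradox occurs in distribution-free prediction, and there it holds training set by training set. In dimension at least three, standard conformal predictors can lose volume without any change in coverage. For the prototype score the threshold is sharp, and in high dimension the saving is exponential.

Three questions remain. First, we do not know whether the dominating score can be made explicit or continuous, as the stability theory of [5] requires of scores. Second, Theorem 9 does not identify the best exponent, and Theorems 2 and 7 do not quantify the saving in a fixed dimension. Third, the Mahalanobis score falls outside (i)–(iii), and its larger symmetry group may lead to a different threshold.
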